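\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{qstn}[thrm]{Question}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Hg}{{\mathbb H}}
\newcommand{\ve}{{\varepsilon}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\nrm}[1]{\lVert#1\rVert}

\begin{document}

\title[Weak versus strong consistency of the $k$-NN rule]{Weak versus strong consistency of the $k$-NN rule in metric spaces without distance ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kumari and Pestov (2024) proved that, in the absence of distance ties, the $k$ nearest neighbour ($k$-NN) rule is strongly consistent in complete separable metric spaces of sigma-finite Nagata dimension. We determine how far this theorem extends. In the Heisenberg group, and in every infinite-dimensional separable Banach space, for every sequence $k_n\to\infty$ with $k_n/n\to0$ there is a learning problem with no ties and no label noise whose error tends to zero in probability, yet almost surely exceeds $0.99$ infinitely often. Such problems exist exactly in the spaces containing a Cantor set that has no isosceles triangles and is not sigma-finite dimensional. In all other spaces the rule is strongly consistent whenever there are no ties. We also find the exact condition on $(k_n)$ under which the Lebesgue--Besicovitch property of the regression function forces strong consistency for non-atomic distributions. For monotone sequences it reads $\liminf k_n/\ln\ln n>0$. It replaces the condition $k_n/\ln n\to\infty$ of Chaudhuri and Dasgupta (2014).
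\end{abstract}

\maketitle

\section*{Introduction}

In the Euclidean space, weak and strong consistency of the $k$-NN classifier go together. If there are no distance ties, both hold for every distribution as soon as $k\to\infty$ and $k/n\to0$ \cite{stone,DG,Z}, and ties can be handled by a suitable randomization \cite{DGKL}. Kumari and Pestov \cite{KP} carried the tie-free result over to complete separable metric spaces that are sigma-finite dimensional in the sense of Nagata. They also gave an example where the rule is weakly but not strongly consistent. In it the distribution sits at one point, so that all distances are tied, and $k$ grows very slowly.

The dimension hypothesis cannot simply be deleted. Pestov \cite{P} has shown that without it even weak universal consistency fails, thereby correcting a claim made in \cite{KP} about the Heisenberg group. But this leaves room for two natural improvements. It could be that, in the absence of ties, the dimension is needed only for weak consistency, and that a learning problem on which the rule is weakly consistent is always one on which it is strongly consistent. Failing that, the same could be true once $k$ grows fast enough, say for $k_n=\lceil\sqrt n\rceil$.

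Our main result, Theorem \ref{th:main}, rules out both and locates the exact boundary. Call a space {\em tame} if each of its Cantor subsets without isosceles triangles is sigma-finite dimensional. In Section \ref{s:scalene} we extend the theorem of Kumari and Pestov to tame spaces, and check that the Heisenberg group and the infinite-dimensional Banach spaces are not tame. In Sections \ref{s:hubs} and \ref{s:main} we construct, in every space that is not tame and for every sequence $(k_n)$, a problem with no ties and zero Bayes error on which the rule is weakly consistent, while along almost every sample path its error keeps returning to values close to one.

Section \ref{s:loglog} treats regression functions with the strong Lebesgue--Besicovitch differentiation property. Here weak consistency is a theorem of C\'erou and Guyader \cite{CG} (see \cite{P} for the corrected statement). The best sufficient condition for strong consistency in general metric spaces known to us is $k_n/\ln n\to\infty$, due to Chaudhuri and Dasgupta \cite{CD}. They assume that all bounded functions can be differentiated, but use this only for the regression function. In $\R^d$, Devroye \cite{D} identified $k_n/\ln\ln n\to\infty$ as the condition for almost sure {\em pointwise} convergence, for suitably regular sequences. (The recent paper \cite{GPWW} on regression in metric spaces concerns convergence in the mean.) We show that for non-atomic measures $k_n\geq c\ln\ln n$ suffices, however small $c>0$ may be. This is optimal in every space that is not tame, already for constant regression functions, and also for noise-free labels. Our criterion covers arbitrary, not necessarily monotone, sequences. As a by-product we determine exactly which sequences are affected by the one-point example of \cite{KP}.

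The measures we build descend from those of Preiss \cite{preiss79} and Pestov \cite{P}, in which a set of small mass, a hub, supplies the nearest neighbours for very many lighter cells. The new feature is that all those cells see the points of the hub in the same order. A single hub can then host arbitrarily many trials, each unlikely to mislead the classifier, but misleading it on almost all the cells at once when it does. Two open questions are stated in Section \ref{s:questions}.

\section{Preliminaries: consistency, ties and stars}

\subsection{The $k$-NN rule}
Throughout, $(\Omega,d)$ is a non-empty complete separable metric space. We write $B(x,r)$, $\bar B(x,r)$ and $S(x,r)$ for open balls, closed balls and spheres, and $\abs A$ for the Lebesgue measure of $A\subseteq[0,1]$.

A {\em learning problem} consists of a Borel probability measure $\mu$ on $\Omega$ and a Borel function $\eta\colon\Omega\to[0,1]$. The data $(X_i,Y_i)$ are i.i.d., with $X_i\sim\mu$, $Y_i\in\{0,1\}$ and $P[Y_i=1\mid X_i]=\eta(X_i)$. We fix a sequence of integers $1\leq k_n\leq n$ which is {\em admissible}, meaning that $k_n\to\infty$ and $k_n/n\to0$.

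Let $\eta_n(x)$ be the average label of the $k_n$ nearest neighbours of $x$ among $X_1,\ldots,X_n$. Distance ties, which matter only in Section \ref{s:loglog}, are resolved in favour of the smaller $Z_i$, where the $Z_i$ are i.i.d. uniform on $[0,1]$ and independent of the data. The $k$-NN classifier $g_n$ equals $1$ where $\eta_n\geq1/2$ and $0$ elsewhere. Its misclassification error given the sample is denoted $L_n$, and the Bayes error $\ell^\ast$. The rule is {\em weakly consistent} for the problem if $L_n\to\ell^\ast$ in probability, and {\em strongly consistent} if $L_n\to\ell^\ast$ almost surely. We will use the standard bound \cite{DGL}
\begin{equation}\label{eq:plugin}
0\leq L_n-\ell^\ast\leq2\int\abs{\eta_n-\eta}\,d\mu.
\end{equation}

A point $x$ of the support of $\mu$ is a {\em Lebesgue point} if the $\mu$-average of $\eta$ over $B(x,r)$ tends to $\eta(x)$ as $r\downarrow0$. The problem has the {\em strong Lebesgue--Besicovitch property} if $\mu$-almost every point is a Lebesgue point.

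\subsection{Distance ties}
Call $x$ {\em regular} if $\mu(S(x,r))=0$ for all $r\geq0$. The measure $\mu$, or a problem $(\mu,\eta)$, is {\em tie-free} if $\mu$-almost every point is regular. Equivalently, $d(X_1,X_2)\neq d(X_1,X_3)$ almost surely. In \cite{KP} every point of $\Omega$ is required to be regular. Our examples in the Heisenberg group meet this stronger requirement as well.

Put
\[u_x(y)=\mu(\bar B(x,d(x,y))).\]
If $x$ is regular, the variables $u_x(X_i)$ are i.i.d. uniform on $[0,1]$, and almost surely they are ordered in the same way as the distances $d(x,X_i)$. The $k$-th smallest, $U_{(k)}$, of $n$ independent uniform variables has mean $k/(n+1)$, so
\begin{equation}\label{eq:markov}
P[U_{(k)}\geq a]\leq\frac k{na},\qquad a>0.
\end{equation}

\subsection{Nagata dimension}
Let $N\geq2$. An {\em $N$-star} consists of {\em tips} $x_1,\ldots,x_N$ and a {\em centre} $h$ such that
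\[d(x_i,h)<d(x_i,x_j)\quad\mbox{whenever }i\neq j.\]
These $N+1$ points are necessarily distinct. The {\em size} of the star is $\max_i d(x_i,h)$.

A subset $Q$ of a metric space $S$ is {\em finite dimensional in $S$} (in the sense of Nagata) if, for some $N$ and $\rho>0$, there is no $N$-star in $S$ of size $<\rho$ with tips in $Q$. This restates the description by disconnected families of balls in \cite[Sect.~2]{KP}: consider the balls $\bar B(x_i,d(x_i,h))$. A star survives small perturbations, so the closure of a finite dimensional set is finite dimensional. The space $S$ is {\em sigma-finite dimensional} if it is a countable union of sets that are finite dimensional in $S$.

A non-empty closed set $F\subseteq S$ is {\em nowhere finite dimensional in $S$} if none of its non-empty relatively open subsets is finite dimensional in $S$. Equivalently, every open subset of $S$ meeting $F$ contains, for every $N$, an $N$-star with tips in $F$. The following fact is known, see \cite[Sect.~3]{P}.

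\begin{lmm}\label{l:kernel}
A complete separable space $S$ fails to be sigma-finite dimensional if and only if some $F\subseteq S$ is nowhere finite dimensional in $S$.
\end{lmm}

\begin{proof}
By the Baire theorem, such an $F$ cannot be covered by countably many closed finite dimensional sets. Conversely, consider the open subsets of $S$ that are countable unions of finite dimensional sets. By the Lindel\"of property there is a largest one, $O$. If $O\neq S$, its maximality shows that $F=S\setminus O$ is as required.
\end{proof}

\section{Scalene Cantor sets and the Heisenberg group}\label{s:scalene}

\begin{dfntn}
A set $K\subseteq\Omega$ is {\em scalene} if $d(x,y)\neq d(x,z)$ for all distinct $x,y,z\in K$. The space $\Omega$ is {\em tame} if every scalene subset homeomorphic to the Cantor set is sigma-finite dimensional, as a metric space in its own right.
\end{dfntn}

Every non-atomic probability measure on a scalene Cantor set is tie-free. Every sigma-finite dimensional space is tame, so the next result contains the tie-free theorem of \cite[Sect.~3]{KP}.

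\begin{thrm}\label{th:tame}
In a tame space, the $k$-NN rule is strongly consistent for every tie-free problem.
\end{thrm}

Both this theorem and our examples of spaces that are not tame rest on a Cantor scheme in the manner of Mycielski \cite{M}.

\begin{lmm}\label{l:scheme}
Let $S\subseteq\Omega$ be closed and let $F$ be nowhere finite dimensional in $S$. Assume that
\begin{itemize}
\item[$(\ast)$] for every finite list $O_1,\ldots,O_q$ of non-empty sets, each relatively open in $F$ or in $S$, there are distinct points $y_i\in O_i$ forming a scalene set.
\end{itemize}
Then $\Omega$ is not tame.
\end{lmm}

\begin{proof}
By $(\ast)$, $S$ has no isolated points. We construct finite families $\mathcal B_m$ of disjoint closed balls of $S$, of positive radii $\leq2^{-m}$. Some balls are {\em marked}, and those have centres in $F$. Let $\mathcal B_1$ consist of one marked ball.

Given $\mathcal B_{m-1}$, choose two points in the interior of each unmarked ball, and an $m$-star with tips in $F$ in the interior of each marked ball. By $(\ast)$, after a small perturbation keeping the tips in $F$, all the chosen points together form a scalene set. Let $\mathcal B_m$ consist of balls around these points. We take them so small that they are disjoint, lie in their parent balls, and every strict inequality between distances of chosen points persists when the points move within their balls. Mark the balls around the tips.

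The set $K=\bigcap_m\bigcup\mathcal B_m$ is a Cantor set meeting every ball of the scheme. Three distinct points of $K$ lie in distinct balls of some $\mathcal B_m$, so $K$ is scalene. Let $F'$ be the set of points that lie in a marked ball at every level. It is closed and meets every marked ball. Hence each marked ball of $\mathcal B_{m-1}$ contains an $m$-star with tips in $F'$ and centre in $K$. Thus $F'$ is nowhere finite dimensional in $K$, and Lemma \ref{l:kernel} applies.
\end{proof}

The Heisenberg group $\Hg={\mathbb C}\times\R$ carries the Cygan--Kor\'anyi metric
\[d((z,t),(z',t'))=\left(\abs{z'-z}^4+(t'-t-2\,\mathrm{Im}\,z\bar z')^2\right)^{1/4}.\]
It is left-invariant, and the dilation $(z,t)\mapsto(rz,r^2t)$ multiplies it by $r$.

\begin{prpstn}\label{p:examples}
Neither $\Hg$ nor any infinite-dimensional separable Banach space is tame. In $\Hg$, the Cantor set witnessing this can be chosen to meet every sphere in a finite set.
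\end{prpstn}

\begin{proof}
In $\Hg$ there is an infinite family of closed balls containing the identity, none of which contains the centre of another (\cite{KR,SW}; a proof is also given in \cite[Sect.~2]{KP}). In an infinite-dimensional Banach space there is a sequence of unit vectors at mutual distances $>1$ \cite{kottman}. In both cases we get $N$-stars for all $N$, and dilations and translations move them into any non-empty open set. So $\Omega$ is nowhere finite dimensional in itself.

Dilations also show that spheres are nowhere dense. Therefore each equation $d(y_i,y_j)=d(y_i,y_l)$ with $l\notin\{i,j\}$, the case $i=j$ included, defines a closed nowhere dense subset of $\Omega^q$. This gives $(\ast)$ for $F=S=\Omega$.

A sphere in $\Hg$ is the zero set of a non-zero polynomial of degree $\leq4$ on $\R^3$. The space of polynomials of degree $\leq 4$ has dimension $35$. So $35$ points on a sphere annihilate a certain determinant, which is a non-zero polynomial in their coordinates. At every level of the scheme we can arrange in addition that this determinant does not vanish at any $35$ points taken from distinct balls. Then no sphere contains $35$ points of $K$.
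\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tame}]
Let $\mu$ be tie-free, with support $S$. Among countable unions of closed sets that are finite dimensional in $S$, choose one, $W$, of maximal measure. Suppose $\mu(W)<1$, and let $F$ be the support of the restriction of $\mu$ to $S\setminus W$. If a non-empty relatively open subset of $F$ were finite dimensional in $S$, adding its closure to $W$ would increase the measure. So $F$ is nowhere finite dimensional in $S$. All the sets $O_i$ in $(\ast)$ have positive measure, while $\mu^q$-almost every tuple consists of distinct points and is scalene. Lemma \ref{l:scheme} now contradicts tameness. Hence $\mu(W)=1$.

By (\ref{eq:plugin}), it remains to prove that $\int_Q\abs{\eta_n-\eta}\,d\mu\to0$ a.s. for a closed set $Q\subseteq S$ which contains the tips of no $N$-star in $S$ of size $<\rho$. This is the argument of \cite[Ch.~11]{DGL} and \cite{KP}; we include it since our hypotheses are weaker. Write $k=k_n$ and $\alpha=k/n$, and set
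\[B_\alpha(x)=\{y\colon u_x(y)\leq\alpha\},\qquad Q_\alpha=\{x\in Q\colon x\mbox{ is regular},\ \mu(\bar B(x,\rho))>\alpha\}.\]
Then $\mu(B_\alpha(x))=\alpha$ for regular $x$, and $\mu(Q\setminus Q_\alpha)\to0$.

For $y\in S$, we claim that $D=\{x\in Q_\alpha\colon y\in B_\alpha(x)\}$ has measure at most $N^2\alpha$. Assume $\mu(D)>0$, and draw $x_1,\ldots,x_N$ independently from $\mu$ conditioned on $D$. These points are at distance $<\rho$ from $y$, so they do not form a star with centre $y$. Thus $x_j\in B_\alpha(x_i)$ for some $i\neq j$. For a given pair this has probability at most $\alpha/\mu(D)$, and the claim follows.

Let $A_\alpha\phi(x)$ be the average of $\phi$ over $B_\alpha(x)$. The claim and the Fubini theorem give $\int_{Q_\alpha}\abs{A_\alpha\phi}\,d\mu\leq N^2\int\abs\phi\,d\mu$. Since $A_\alpha\phi\to\phi$ almost everywhere for bounded continuous $\phi$, approximation in $L^1(\mu)$ yields $\int_{Q_\alpha}\abs{A_\alpha\eta-\eta}\,d\mu\to0$. The variable
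\[\eta_n^\ast(x)=\frac1k\sum_{i=1}^nY_i\,\chi_{B_\alpha(x)}(X_i)\]
has mean $A_\alpha\eta(x)$ and variance at most $1/k$. So $\int_{Q_\alpha}\abs{\eta^\ast_n-\eta}\,d\mu$ tends to zero in expectation. By the claim, replacing one data point changes this integral by at most $2N^2/n$. McDiarmid's inequality and the Borel--Cantelli lemma show that it tends to zero almost surely.

Let $\hat\eta_n$ be defined like $\eta_n^\ast$, with all labels equal to $1$. The same argument gives $\int_{Q_\alpha}\abs{\hat\eta_n-1}\,d\mu\to0$ a.s. Finally, $\abs{\eta_n-\eta_n^\ast}\leq\abs{\hat\eta_n-1}$, because the set of $k$ nearest neighbours of $x$ and the set of sample points in $B_\alpha(x)$ are nested.
\end{proof}

\section{Measures with ordered hubs}\label{s:hubs}

In this section $\delta\in(0,1)$ is fixed, $K$ is a scalene Cantor set that is not sigma-finite dimensional, and $F$ is nowhere finite dimensional in $K$. Balls and open sets are those of $K$. We describe a simple random model and show how to reproduce its behaviour inside $K$.

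\subsection{The column model}
Let $M\geq1$ be an integer, let $0<w\leq1/M$, and let $f\colon[0,w)\to[0,1]$ be a step function, that is, constant on each of finitely many half-open intervals partitioning $[0,w)$. Points arrive independently. Each one falls into the union of {\em columns} $\{1,\ldots,M\}\times[0,w)$ according to Lebesgue measure, and is discarded with the remaining probability $1-Mw$. A point at height $u$ is labelled $1$ with probability $f(u)$, and $0$ otherwise.

Let $E_n$ be the following event: {\em every column holds at least $k_n$ of the first $n$ points, and in every column at least half of the $k_n$ lowest among them are labelled $1$.} For an integer $s\geq1$, call $f$ {\em $s$-deceptive for $(M,w)$} if
\[P\Big[\bigcup_{n\geq s}E_n\Big]>1-2^{-s}.\]

\subsection{The construction}
A {\em cell} is a clopen subset of $K$ meeting $F$. Write $A<_xB$ if $d(x,a)<d(x,b)$ for all $a\in A$ and $b\in B$.

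\begin{lmm}\label{l:hub}
Let $V$ be a cell, $N\geq2$ and $T\geq1$. Then $V$ contains cells $V_1,\ldots,V_N$ and non-empty clopen sets $H_1,\ldots,H_T$, all pairwise disjoint and of arbitrarily small diameter, such that for every $i$ and every $x\in V_i$
\begin{equation}\label{eq:order}
V_i<_xH_1<_xH_2<_x\cdots<_xH_T<_x(K\setminus V)\cup\bigcup_{j\neq i}V_j.
\end{equation}
\end{lmm}

\begin{proof}
Choose $a\in V\cap F$ and $r>0$ with $B(a,3r)\subseteq V$. Take a $2N$-star in $B(a,r)$ with tips $x_i\in F$. Its centre is not isolated in $K$, so there is a sequence of distinct points $h_t\in B(a,r)$, each forming a star with the same tips. For a fixed $i$ the numbers $d(x_i,h_t)$ are distinct, since $K$ is scalene. Passing to a subsequence, we may assume that they are strictly monotone in $t$ for every $i$. For at least $N$ tips the direction is the same. Keep $N$ such tips and the first $T$ points $h_t$, numbered so that the distances increase.

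As $d(x_i,h_t)<2r$, while all points of $K\setminus V$ are farther than $2r$ from $x_i$, relation (\ref{eq:order}) holds for the singletons $\{x_i\}$ and $\{h_t\}$ with a positive margin. It therefore holds for all sufficiently small clopen neighbourhoods of these points.
\end{proof}

We now define a learning problem in stages. At the start of stage $s$ we have a family $\mathcal V_s$ of $M_s$ disjoint cells and a number $v_s>0$, the intended mass of each cell, with $M_sv_s\leq1$. Initially $\mathcal V_1=\{K\}$ and $v_1=1$. Stage $s$ consists of the following steps.
\begin{enumerate}
\item Put $w_s=\delta2^{-s}v_s$, and choose a step function $f_s\colon[0,w_s)\to[0,1]$.
\item Choose $N_s\geq2$ so large that $v_{s+1}=(v_s-w_s)/(N_s-1)$ is less than $w_s$.
\item Partition $[v_{s+1},w_s)$ into half-open intervals $J_{s,1},\ldots,J_{s,T_s}$, listed from left to right, on each of which $f_s$ is constant.
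\item Apply Lemma \ref{l:hub}, with $N_s$, $T_s$ and diameters $\leq2^{-s}$, to every $V\in\mathcal V_s$. The cells $V_i$ are the {\em children} of $V$, and all the children together form $\mathcal V_{s+1}$. The sets $H_t$ are the {\em pieces} of the {\em hub} of $V$. Put on $H_t$ a non-atomic measure of mass $\abs{J_{s,t}}$, and let $\eta$ on $H_t$ be the value of $f_s$ on $J_{s,t}$.
\end{enumerate}

We have $v_s=N_sv_{s+1}+(w_s-v_{s+1})$. So the hubs of stage $s$ have total mass $M_sv_s-M_{s+1}v_{s+1}$, which is at most $M_sw_s\leq\delta2^{-s}$. Place the remaining mass, $\lim_s M_sv_s\geq1-\delta$, on the {\em core}
\[C=\bigcap_s\bigcup\mathcal V_s,\]
dividing it equally among the cells of each generation. The resulting probability measure $\mu$ satisfies $\mu(V)=v_s$ for $V\in\mathcal V_s$. It is non-atomic, so every point of $K$ is regular and $\mu$ is tie-free. The values of $\eta$ outside the hubs are left free for now.

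\begin{prpstn}\label{p:transfer}
Suppose that each $f_s$ is $s$-deceptive for $(M_s,w_s)$. If at every stage $N_s$ is taken large enough, and then the partition fine enough, then almost surely
\[\limsup_{n\to\infty}\mu\{x\in C\colon g_n(x)=1\}\geq1-\delta.\]
\end{prpstn}

\begin{proof}
Once $f_s$ is chosen, fix $n^\ast$ such that $P[\bigcup_{s\leq n\leq n^\ast}E_n]>1-2^{-s}$ in the column model. We require that $n^\ast M_sv_{s+1}\leq2^{-s}$ and that $(n^\ast)^2\abs{J_{s,t}}\leq2^{-s}$ for all $t$.

Identify the cells of $\mathcal V_s$ with the columns. If $X_i$ lies in the $t$-th piece of the hub of a cell of $\mathcal V_s$, place it in the corresponding column at an independent uniform height in $J_{s,t}$, keeping its label. Discard all other sample points. This reproduces the column model, except that the points below height $v_{s+1}$ are discarded too. For the first $n^\ast$ points, the two laws differ in total variation by at most $n^\ast M_sv_{s+1}\leq2^{-s}$. The probability that two of those points share a piece of stage $s$ is also at most $2^{-s}$. Hence, with probability at least $1-3\cdot2^{-s}$, no such piece is shared and $E_n$ occurs for some $n\in[s,n^\ast]$.

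Suppose this happens. Let $x\in C$ belong to a cell of $\mathcal V_{s+1}$ containing none of $X_1,\ldots,X_n$. By (\ref{eq:order}), the $k_n$ nearest neighbours of $x$ are the $k_n$ lowest points in the column of the parent cell. Thus $g_n(x)=1$. The other points of $C$ form a set of measure at most $n^\ast v_{s+1}\leq2^{-s}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Noise-free labels}\label{ss:noisefree}
Consider the special case where $f_s=\chi_{G_s}$ for a finite union of intervals $G_s$ bounded away from $0$. We then take $N_s$ so large that $G_s\subseteq[v_{s+1},w_s)$, and put $\eta=0$ outside the hubs. The Bayes error is zero, and Proposition \ref{p:transfer}, when it applies, gives $\limsup L_n\geq1-\delta$ a.s.

The total mass labelled $1$ after stage $s$ is
\[\zeta_s=\sum_{j>s}M_j\abs{G_j}.\]
Any bounds $\zeta_s\leq z_s$, where $z_s>0$ is known at the end of stage $s$, can be enforced. It suffices to choose $G_j\subseteq[0,c_j)$, where
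\begin{equation}\label{eq:ceiling}
0<c_j\leq w_j,\qquad M_jc_j\leq2^{-j}z_s\ \mbox{ for all }s<j.
\end{equation}

\begin{lmm}\label{l:profile}
In this setting, for every $x\in C$ there is a Borel set $A_x\subseteq[0,1]$ such that $\eta=\chi_{A_x}\circ u_x$ holds $\mu$-a.e. and, for every $s$,
\[A_x\cap[0,v_s)=G_s\cup B_s\quad\mbox{with}\quad\abs{B_s}\leq\zeta_s.\]
\end{lmm}

\begin{proof}
All identities between subsets of $K$ below hold up to $\mu$-null sets. The function $d(x,\cdot)$ embeds $K$ homeomorphically in $\R$. Hence each clopen subset of $K$ is the preimage of a finite union of intervals under $d(x,\cdot)$, and so also under $u_x$. As $\{\eta=1\}$ is a countable union of pieces, it has the form $u_x^{-1}(A_x)$.

Let $V^s\in\mathcal V_s$ be the cell containing $x$. For $V=V^s$, the sets listed in (\ref{eq:order}) carry all of $\mu$. Comparing masses, we see that $V^{s+1}=u_x^{-1}[0,v_{s+1})$, and that the $t$-th piece of the hub of $V^s$ is $u_x^{-1}(J_{s,t})$. So we may assume $G_s\subseteq A_x$ for all $s$. The rest of $A_x\cap[0,v_s)$ corresponds to the points labelled $1$ in the children of $V^s$, whose mass is at most $\zeta_s$.
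\end{proof}

\section{Weak consistency without strong consistency}\label{s:main}

\begin{thrm}\label{th:main}
For a complete separable metric space $\Omega$ and any admissible sequence $(k_n)$, the following are equivalent.
\begin{enumerate}
\item The $k$-NN rule is strongly consistent for every tie-free problem in $\Omega$.
\item It is strongly consistent for every tie-free problem in $\Omega$ for which it is weakly consistent.
\item The space $\Omega$ is tame.
\end{enumerate}
If $\Omega$ is not tame, then for every $\delta\in(0,1)$ there is a compactly supported tie-free problem with zero Bayes error such that
\[L_n\to0\mbox{ in probability},\qquad\limsup_{n\to\infty}L_n\geq1-\delta\mbox{ almost surely}.\]
\end{thrm}

\begin{rmrk}
By Proposition \ref{p:examples}, such problems exist in $\ell^2$, in $C[0,1]$, and in $\Hg$. In $\Hg$ the measure can be chosen to vanish on every sphere. Moreover, in $\Hg$ ball averages always converge in measure (\cite{AQ}, see \cite[Sect.~2]{KP}). So adding this weak form of the Lebesgue--Besicovitch property to weak consistency still does not give strong consistency.
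\end{rmrk}

The implication (1)$\Rightarrow$(2) is trivial, and (3)$\Rightarrow$(1) is Theorem \ref{th:tame}. It remains to construct the example. We need deceptive functions which, at each individual sample size, are unlikely to cause a mistake. Since $(k_n)$ may be very irregular, we calibrate them by a continuity argument.

For a Borel set $A\subseteq[0,1]$, let $\pi_n(A)$ be the probability that at least half of the $k_n$ smallest among $n$ independent uniform points of $[0,1]$ lie in $A$. Put
\[\nrm A=\sup_n\pi_n(A).\]
Both quantities increase with $A$ and vanish for $A=\emptyset$. A union bound and (\ref{eq:markov}) give
\begin{equation}\label{eq:pi}
\abs{\pi_n(A)-\pi_n(A')}\leq n\abs{A\triangle A'},\qquad\pi_n(A)\leq\pi_n(A\cap[0,a))+\frac{k_n}{na}.
\end{equation}

\begin{lmm}\label{l:separation}
For all $a,\gamma>0$ there is $z(a,\gamma)>0$ such that, whenever $A\subseteq[a,1]$ and $\abs B\leq z(a,\gamma)$,
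\[\nrm{A\cup B}\leq\max\{\nrm A,\nrm{B\cap[0,a)}\}+\gamma.\]
\end{lmm}

\begin{proof}
Choose $n_0\geq 1$ with $k_n/(na)\leq\gamma$ for all $n>n_0$, and put $z(a,\gamma)=\gamma/n_0$. By (\ref{eq:pi}), $\pi_n(A\cup B)$ is at most $\pi_n(A)+\gamma$ for $n\leq n_0$, and at most $\pi_n(B\cap[0,a))+\gamma$ for $n>n_0$.
\end{proof}

\begin{lmm}\label{l:trap}
For all $\ve\in(0,1)$ and $c\in(0,1]$ there is an interval $I=[a,b)$ with $0<a<b\leq c$ and $\nrm I=\ve$.
\end{lmm}

\begin{proof}
By (\ref{eq:markov}), $\pi_n([0,c))\to1$. So (\ref{eq:pi}) gives $\nrm{[a,c)}>\ve$ for some $a\in(0,c)$. The function $b\mapsto\nrm{[a,b)}$ is non-decreasing and vanishes at $b=a$. It is continuous by Lemma \ref{l:separation}, applied to $A=[a,b)$ and $B=[b,b')$. Hence it takes the value $\ve$.
\end{proof}

\begin{lmm}\label{l:deceptive}
Let $M,s\geq1$, $0<c\leq w\leq1/M$ and $\ve\in(0,1)$. There is a finite union of intervals $G\subseteq[0,c)$, bounded away from $0$, such that $\nrm G\leq2\ve$ and $\chi_G$ is $s$-deceptive for $(M,w)$.
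\end{lmm}

\begin{proof}
Using Lemma \ref{l:trap}, choose recursively intervals $I_t=[a_t,b_t)$, $t\geq1$, with $a_t>0$ and
\[\nrm{I_t}=\ve,\qquad b_1\leq c,\qquad b_{t+1}\leq\min\{a_t/2,\ z(a_t,\ve2^{-t})\}.\]
For $t<T$, Lemma \ref{l:separation} gives
\[\nrm{I_t\cup\dots\cup I_T}\leq\max\{\ve,\nrm{I_{t+1}\cup\dots\cup I_T}\}+\ve2^{-t}.\]
Therefore $\nrm{I_1\cup\dots\cup I_T}\leq2\ve$ for every $T$.

Choose $n_t$ with $\pi_{n_t}(I_t)\geq\ve/2$. By (\ref{eq:pi}) we have $n_tb_t\geq\ve/2$, so $n_t\to\infty$. In the column model, let $E'_t$ be the event that at time $n_t$ every column holds at least $k_{n_t}$ points, and at least half of its $k_{n_t}$ lowest points have heights in $I_t$. We claim that
\begin{equation}\label{eq:joint}
\liminf_{t\to\infty}P[E'_t]\geq(\ve/2)^M.
\end{equation}

Write $n=n_t$, $k=k_n$ and $\beta=\sqrt{k/n}$. Then $\beta\to0$, and we take $t$ so large that $\beta<w$ and $(M+1)\beta<\ve/2$. Call a column {\em successful} if at time $n$ it has at least $k$ points below height $\beta$, and at least half of the $k$ lowest lie in $I_t$. By (\ref{eq:markov}), each column is successful with probability at least $\ve/2-\beta$.

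The total number of points below height $\beta$ is binomial with parameters $n$ and $M\beta$. Given this number, the points are independent and uniform in $\{1,\ldots,M\}\times[0,\beta)$. The binomial law with parameters $n,p$ is within total variation distance $p$ of the Poisson law of the same mean \cite{BH}. So the joint law of the $M$ configurations below height $\beta$ is within $M\beta$ of the law of $M$ independent Poisson processes. Consequently
\[P[E'_t]\geq P[\mbox{all columns are successful}]\geq(\ve/2-\beta-M\beta)^M-M\beta,\]
which proves (\ref{eq:joint}).

Thus, with positive probability, infinitely many $E'_t$ occur. Each $E'_t$ is a symmetric function of the first $n_t$ points, and $n_t\to\infty$. So the event that infinitely many occur is invariant under finite permutations of the points. By the Hewitt--Savage zero--one law, it has probability one. Hence there is $T$ such that, with probability $>1-2^{-s}$, some $E'_t$ with $t\leq T$ and $n_t\geq s$ occurs. Take $G=I_1\cup\dots\cup I_T$. For $f=\chi_G$ and $t\leq T$, the event $E'_t$ implies $E_{n_t}$.
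\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\Omega$ be not tame. Run the construction of Section \ref{s:hubs} in its noise-free form, with $z_s=z(v_{s+1},2^{-s})$. At stage $s$, choose $c_s$ as in (\ref{eq:ceiling}), and let $G_s$ be given by Lemma \ref{l:deceptive} for $M_s$, $w_s$, $c_s$ and $\ve=2^{-s}$. Choose $N_s$ and the partition as required in Proposition \ref{p:transfer} and Subsection \ref{ss:noisefree}. We obtain a tie-free problem on $K$ with zero Bayes error and $\limsup L_n\geq1-\delta$ a.s. Moreover,
\[\nrm{G_s}\leq2^{1-s},\qquad\zeta_s\leq z(v_{s+1},2^{-s}).\]

To prove that $\E L_n\to0$, it suffices to show that $P[g_n(x)\neq\eta(x)]\to0$ for $\mu$-a.e. $x$. If $x$ lies in a piece of a hub and in the support of $\mu$, this is clear: the piece is open in $K$, and $\eta$ is constant on it.

Let $x\in C$. Then $\eta(x)=0$ and $P[g_n(x)=1]=\pi_n(A_x)$, with $A_x$ as in Lemma \ref{l:profile}. Fix an integer $R$, and put $A^s=A_x\cap[v_R,v_s)$ for $s\leq R$. For $s<R$, the set $A^s$ is the union of $G_s\subseteq[v_{s+1},1]$ and of a set of measure at most $\zeta_s$ whose part below $v_{s+1}$ is $A^{s+1}$. By Lemma \ref{l:separation},
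\[\nrm{A^s}\leq\max\{2^{1-s},\nrm{A^{s+1}}\}+2^{-s}.\]
Since $A^R=\emptyset$, downward induction gives $\nrm{A^s}\leq2^{2-s}$. Letting $R\to\infty$ and using both parts of (\ref{eq:pi}), we obtain for all $n$ and $s$
\[\pi_n(A_x)\leq2^{2-s}+\frac{k_n}{nv_s}.\]
Hence $\pi_n(A_x)\to0$.
\end{proof}

\begin{rmrk}
The construction does not use the assumption $k_n\to\infty$. In particular, the last assertion of Theorem \ref{th:main} also holds for the $1$-NN rule.
\end{rmrk}

\section{Strong consistency under the Lebesgue--Besicovitch property}\label{s:loglog}

When the regression function can be differentiated, the growth of $k_n$ does matter. Let $m_k$ be the number of dyadic blocks $[2^j,2^{j+1})$, $j\geq0$, that contain some $n$ with $k_n=k$. Define
\[\tau=\limsup_{k\to\infty}\frac{\ln(1+m_k)}k\in[0,\infty].\]

\begin{thrm}\label{th:loglog}
Let $(k_n)$ be admissible.
\begin{enumerate}
\item If $\tau<\infty$, then in every $\Omega$ the $k$-NN rule is strongly consistent for every problem with non-atomic $\mu$ that has the strong Lebesgue--Besicovitch property.
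\item If $\tau=\infty$ and $\Omega$ is not tame, then for all $\delta\in(0,1)$ and $p\in(0,1/2)$ there are tie-free problems in $\Omega$ with the strong Lebesgue--Besicovitch property of each of the following kinds:
\begin{enumerate}
\item $\eta\equiv p$, so that $\ell^\ast=p$, and $\limsup L_n\geq1-p-\delta$ a.s.;
\item $\eta$ takes values in $\{0,1\}$, so that $\ell^\ast=0$, and $\limsup L_n\geq1-\delta$ a.s.
\end{enumerate}
\end{enumerate}
\end{thrm}

\begin{rmrk}\label{r:tau}
We always have
\[\tau\leq\limsup_{n\to\infty}\frac{\ln\ln n}{k_n},\]
with equality if $(k_n)$ is non-decreasing. Indeed, if $n$ is the last index with $k_n=k$, then $m_k\leq1+\log_2n$, which gives the inequality. If $(k_n)$ is non-decreasing and $t>\tau$, then $\log_2n\leq\sum_{k\leq k_n}m_k=O(e^{tk_n})$, which gives the reverse one. So for monotone sequences, $\tau<\infty$ means $\liminf k_n/\ln\ln n>0$, and $\tau=0$ means $k_n/\ln\ln n\to\infty$.
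\end{rmrk}

\subsection{The lower bound}
The first lemma is a quantitative, many-column form of the argument with disjoint sets of neighbours in \cite[Subsect.~1.3]{KP}. For $p\in(0,1/2)$ put $\kappa(p)=-\frac12\ln(4p(1-p))$.

\begin{lmm}\label{l:constant}
In the column model with $f\equiv p\in(0,1/2)$, if $\tau>M\kappa(p)$, then almost surely infinitely many $E_n$ occur.
\end{lmm}

\begin{proof}
Let $\beta_k$ be the probability that at least half of $k$ independent labels equal $1$. By Cram\'er's theorem, $\beta_k=e^{-k(\kappa(p)+o(1))}$. So $m_k\beta_k^M/(k+1)\to\infty$ along some infinite set of values of $k$. Take $k$ in this set. From each of the $m_k$ blocks select an index $n$ with $k_n=k$, and retain every $(k+1)$-st of these indices, starting with the first. We get $n_1<\dots<n_T$ with $T\geq m_k/(k+1)$ and $n_t\geq2^kn_{t-1}$, where $n_0=0$. Note that $n_1\geq k$.

Call $t$ {\em fresh} if at time $n_t$ every column holds at least $k$ points, and its $k$ lowest points all arrived after time $n_{t-1}$. By symmetry, a given one of the first $n_t$ points is among the $k$ lowest of some column with probability at most $Mk/n_t$. Together with (\ref{eq:markov}), this bounds the probability that $t$ is not fresh by
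\[\theta_k=Mk2^{-k}+\frac Mw\sup_{n\geq k}\frac{k_n}n,\]
which tends to zero. By Markov's inequality, at least $T/2$ values of $t$ are fresh with probability at least $1-2\theta_k$. Different fresh values involve disjoint sets of points, and the labels are independent of the positions. Hence
\[P\Big[\bigcup_{n\geq k}E_n\Big]\geq1-2\theta_k-\exp(-\beta_k^MT/2).\]
The right-hand side tends to one along the chosen values of $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loglog}(2)]
Since $\tau=\infty$, Lemma \ref{l:constant} shows that every constant in $(0,1/2)$ is $s$-deceptive for all $s$, $M$ and $w$. For (a), take $f_s\equiv p$ and $\eta\equiv p$ in Proposition \ref{p:transfer}, and note that $L_n=p+(1-2p)\mu\{g_n=1\}$.

For (b), use the noise-free construction with $z_s=p_sv_{s+1}$, where $p_s=2^{-s-1}$. At stage $s$, choose $c_s$ as in (\ref{eq:ceiling}). For a large integer $R$ put $h=c_s/R$ and
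\[G_s=\bigcup_{i=1}^R\big[(i-p_s)h,\ ih\big).\]
Then $\abs{G_s\cap[0,u]}\leq p_su$ for all $u$.

To see that $\chi_{G_s}$ is deceptive, consider $M_s$ columns of height $c_s$ with $f\equiv p_s$, and fix $n^\ast$ with $P[\bigcup_{s\leq n\leq n^\ast}E_n]>1-2^{-s-1}$. The models with $f\equiv p_s$ and with $f=\chi_{G_s}$ can be coupled so that each point has the same column, the same interval $[(i-1)h,ih)$ and the same label in both. The events $E_n$, $n\leq n^\ast$, then agree unless two of the first $n^\ast$ points share a column and an interval. This has probability at most $(n^\ast)^2h$. So for $R$ large, $\chi_{G_s}$ is $s$-deceptive for $(M_s,c_s)$. It remains so for $(M_s,w_s)$, since adding points above height $c_s$ cannot destroy $E_n$. Proposition \ref{p:transfer} gives $\limsup L_n\geq1-\delta$ a.s.

On the hubs $\eta$ is locally constant. Let $x\in C$, and suppose that $u=\mu(B(x,r))$ lies in $[v_{s+1},v_s]$. By Lemma \ref{l:profile}, the average of $\eta$ over $B(x,r)$ is
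\[\frac{\abs{A_x\cap[0,u]}}u\leq p_s+\frac{\zeta_s}{v_{s+1}}\leq2p_s.\]
As $r\downarrow0$ we have $s\to\infty$, so $x$ is a Lebesgue point.
\end{proof}

\subsection{The upper bound}
When $0<\tau<\infty$, the estimate $\eta_n(x)$ need not converge almost surely at a given point. We show instead that it cannot be wrong infinitely often at many points simultaneously.

\begin{lmm}\label{l:tuples}
Let $x_1,\ldots,x_q$ be distinct Lebesgue points of a problem $(\mu,\eta)$, and let $\ve>0$ satisfy $2q\ve^2>\tau$. Then almost surely there are only finitely many $n$ such that $\abs{\eta_n(x_l)-\eta(x_l)}>2\ve$ for all $l=1,\ldots,q$.
\end{lmm}

\begin{proof}
Choose $r>0$ so that the balls $B(x_l,r)$ are disjoint and, for each $l$, the average of $\eta$ is within $\ve$ of $\eta(x_l)$ on every open ball around $x_l$ of radius less than $r$. By continuity of measure, the same holds for such closed balls of positive measure. It then holds, with respect to the law of $(X_i,Z_i)$, for every set of positive measure of the form
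\begin{equation}\label{eq:augmented}
B(x_l,\rho)\times[0,1]\ \cup\ S(x_l,\rho)\times[0,z),\qquad0\leq\rho<r,
\end{equation}
because the average over it is a convex combination of the averages over the open and the closed ball.

Let $D_{n,k}$ be the event that, for every $l$, the ball $B(x_l,r)$ contains at least $k+1$ of $X_1,\ldots,X_n$, and the average label of the $k$ nearest neighbours of $x_l$ differs from $\eta(x_l)$ by more than $2\ve$. Condition on which sample points fall into which ball. The $q$ groups are then independent. Within the $l$-th group, following \cite{CD}, condition further on the pair $(X_i,Z_i)$ of the $(k+1)$-st neighbour and on the set of indices of the first $k$. Those $k$ points become i.i.d., with the law of $(X_i,Z_i)$ conditioned on a set (\ref{eq:augmented}). Hoeffding's inequality gives
\[P[D_{n,k}]\leq2^qe^{-2qk\ve^2}.\]

If $D_{n,k}$ occurs and $D_{n-1,k}$ does not, the $n$-th point must be among the $k+1$ nearest neighbours of some $x_l$. The event $D_{n,k}$ is symmetric in the first $n$ triples $(X_i,Y_i,Z_i)$, so
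\[P[D_{n,k}\setminus D_{n-1,k}]\leq\frac{q(k+1)}n\,P[D_{n,k}].\]
Summing over a dyadic block, we get
\[P\Big[\bigcup_{2^j\leq n<2^{j+1}}D_{n,k}\Big]\leq(1+q(k+1))\,2^qe^{-2qk\ve^2}.\]
Now sum over all pairs $(j,k)$ such that $k_n=k$ for some $n$ in the $j$-th block. There are $m_k$ such pairs for each $k$, so the series converges because $2q\ve^2>\tau$. By the Borel--Cantelli lemma, almost surely only finitely many $D_{n,k_n}$ occur. Finally, by the strong law of large numbers, each $B(x_l,r)$ eventually contains more than $k_n$ sample points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loglog}(1)]
Given $\ve>0$, choose $q$ with $2q\ve^2>\tau$, and let $W_n=\{x\colon\abs{\eta_n(x)-\eta(x)}>2\ve\}$. Since $\mu$ is non-atomic, $\mu^q$-almost every tuple consists of distinct Lebesgue points. By Lemma \ref{l:tuples} and the Fubini theorem, for almost every sample path, $\mu^q$-almost every tuple belongs to only finitely many of the Cartesian powers $W_n^q$. Dominated convergence gives $\mu(W_n)^q\to0$ along such a path. As $\ve$ is arbitrary, $\int\abs{\eta_n-\eta}\,d\mu\to0$ a.s., and (\ref{eq:plugin}) applies.
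\end{proof}

The same two lemmas give the exact range of the example in \cite[Subsect.~1.3]{KP}. Allowing atoms moves the threshold from $\tau<\infty$ to $\tau=0$, which for monotone sequences is Devroye's condition \cite{D}.

\begin{crllr}
Let $\Omega$ be sigma-finite dimensional. The $k$-NN rule, with ties resolved in favour of the smaller $Z_i$, is strongly consistent for all problems in $\Omega$ if and only if $\tau=0$.
\end{crllr}

\begin{proof}
In such a space every problem has the strong Lebesgue--Besicovitch property \cite{preiss83,AQ}. If $\tau=0$, the preceding proof works with $q=1$, where atoms do no harm. If $\tau>0$, choose $p<1/2$ with $\kappa(p)<\tau$, and take a Dirac measure with $\eta\equiv p$. This is the column model with $M=w=1$ and heights $Z_i$. By Lemma \ref{l:constant}, almost surely $L_n=1-p>\ell^\ast$ for infinitely many $n$.
\end{proof}

\section{Two questions}\label{s:questions}

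The measures in our examples are built for the purpose, and we do not know whether the same effect occurs for the usual models of functional data.

\begin{qstn}
Is there a problem in $\ell^2$, with $\mu$ a non-degenerate Gaussian measure, for which the $k$-NN rule is weakly but not strongly consistent under some admissible sequence?
\end{qstn}

Theorem \ref{th:main} concerns tie-free problems only. A space whose metric takes countably many values, for instance, is tame for a trivial reason and carries no tie-free measure.

\begin{qstn}
Let ties be broken as in \cite{DGKL}. In which complete separable metric spaces does weak consistency for a problem always imply strong consistency for the same problem?
\end{qstn}

By Theorem \ref{th:main}, every such space is tame.

\end{document}
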